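# The Ky Fan Inequality for Interconnected Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco and Horvath showed that upper semicontinuity can be replaced by interconnectedness in the Sion minimax theorem. We ask whether the same replacement can be made in the Ky Fan inequality, for functions which are lower semicontinuous and quasiconvex in the minimization variable. On a compact convex subset of a Hausdorff locally convex space, it can be made if and only if the set is finite dimensional. Every infinite-dimensional such set carries an arbitrarily interconnected multifunction with nonempty closed convex values and no fixed point. For the smaller class of PP functions, the inequality holds on every metrizable compact convex set. We also obtain a topological coincidence theorem and a two-function minimax inequality.

**Key Words.** Ky Fan inequality, fixed points, lower interconnected functions, PP functions, Hilbert cube.

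## 1. Introduction

The Sion minimax theorem can be proved by connectedness or by a fixed point argument. The second method gives more, in particular the following result.

**Theorem 1.1.** See Fan (Ref. 1). Let $Y$ be a compact convex set. If $f:Y\times Y\to\mathbb R$ is upper semicontinuous in the first variable and quasiconvex in the second, then
$$\inf_{y\in Y}f(y,y)\le\sup_{x\in Y}\inf_{y\in Y}f(x,y).\tag{1}$$

Greco and Horvath (Ref. 2), building on Passy and Prisman (Ref. 3), developed the first method. They replaced upper semicontinuity by interconnectedness, which asks roughly that the lower levels at nearby points touch. They also singled out a subclass, the PP functions. Both classes satisfy their minimax theorem.

Our question is whether there is a fixed point theorem behind these conditions: does (1) hold for interconnected functions, or for PP functions? The two classes behave differently. Under lower semicontinuity and quasiconvexity in $y$, the validity of (1) for interconnected functions characterizes finite dimension. For PP functions on metrizable sets, dimension plays no role.

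Many fixed point theorems for discontinuous multifunctions are known. A very general one, due to He and Yannelis (Ref. 4), assumes that the multifunction contains, near each point, a multifunction with closed graph and nonempty convex values; see also Khan and Uyanik (Ref. 5). Like the Fan–Glicksberg theorem (Refs. 6–7), it holds in every dimension. Interconnected multifunctions need not have such local selections, even on an interval (Example 7.3). Tian (Ref. 8) characterizes the solvability of minimax inequalities by a recursive condition, but this leaves open whether a given class of functions satisfies that condition. To our knowledge, the question above has not been considered.

Section 2 states the results. Section 3 proves a coincidence theorem in finite dimension, and Section 4 constructs a multifunction without fixed points. These are combined in Section 5. Section 6 treats PP functions. Section 7 discusses the hypotheses and gives a two-function minimax inequality.

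We follow the notation of Ref. 2. The spaces $X$ and $Y$ are nonempty, and $f$ maps $X\times Y$ to $\bar{\mathbb R}$. A *compact convex set* is always a nonempty compact convex subset of a real Hausdorff locally convex space. We write
$$\{f\le\lambda\}x:=\{y\in Y:f(x,y)\le\lambda\},$$
and similarly for $\{f<\lambda\}x$. For $A\subset X$ and a multifunction $\Omega:X\rightrightarrows Y$, put
$$f_A(x,y):=\sup_{z\in A\cup\{x\}}f(z,y),\qquad \Omega_Ax:=\bigcap_{z\in A\cup\{x\}}\Omega z.$$
Thus $\{f_A\le\lambda\}=\{f\le\lambda\}_A$. A *Kakutani multifunction* into a compact convex set is one with closed graph and nonempty convex values. The Fan–Glicksberg theorem says that a Kakutani multifunction from a compact convex set to itself has a fixed point.

## 2. Ky Fan Inequality for Interconnected Functions

The next two definitions come from Ref. 2.

**Definition 2.1.** A pair $(\Gamma,\Omega)$ of multifunctions from $X$ to $Y$ is *interconnected* if every $\bar x$ with $\Gamma\bar x\ne\emptyset$ has a neighborhood $V$ such that, for each $x\in V$, some connected set $D$ satisfies
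$$\Gamma x\subset D\subset\Omega\bar x\cup\Omega x,\qquad D\cap\Omega\bar x\ne\emptyset.$$
A function $f$ is *lower interconnected* if $(\{f<\mu\},\{f\le\lambda\})$ is interconnected for all real $\mu<\lambda$. It is *finitely* [resp. *arbitrarily*] lower interconnected if $f_A$ is lower interconnected for every finite [resp. every] $A\subset X$. We call $\Omega$ *arbitrarily interconnected* if $(\Omega_A,\Omega_A)$ is interconnected for every $A\subset X$.

**Definition 2.2.** A *connected cone* assigns to $y\in Y$ and $A\subset Y$ a connected set $\operatorname{cn}(y,A)\supset\{y\}\cup A$ which increases with $A$. A pair $(\Gamma,\Omega)$ is *PP* if there is a connected cone such that, whenever $\bar y\in\Gamma\bar x$,
$$\operatorname{cn}(\bar y,\Gamma x)\subset\Omega\bar x\cup\Omega x\qquad\text{for all }x\text{ in some neighborhood of }\bar x.$$
A function $f$ is a *PP function* if $(\{f<\mu\},\{f\le\lambda\})$ is PP for all real $\mu<\lambda$.

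**Theorem 2.1. Main Theorem.** For a compact convex set $Y$, the following properties are equivalent:

(i) $Y$ is finite dimensional;

(ii) inequality (1) holds for every finitely lower interconnected $f:Y\times Y\to\bar{\mathbb R}$ which is lower semicontinuous and quasiconvex in the second variable;

(iii) every arbitrarily interconnected $\Omega:Y\rightrightarrows Y$ with nonempty closed convex values has a fixed point.

The positive half follows from a topological statement in which only the dimension of $X$ is restricted. A nonempty space is *$k$-connected* if every continuous map into it from a sphere of dimension at most $k$ extends to the ball.

**Theorem 2.2. Coincidence Theorem.** Let $X\subset\mathbb R^n$, $n\ge1$, be compact and convex. Let $Y$ be a compact space, let $h:Y\to X$ be continuous, and let $\lambda>\sup_X\inf_Yf$ be real. Assume that:

(i) $f$ is lower semicontinuous on $Y$;

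(ii) $f_F$ is lower interconnected whenever $|F|\le n-1$;

(iii) $\bigcap_{x\in F}\{f\le\lambda\}x$ is empty or $(n-|F|)$-connected whenever $1\le|F|\le n$.

Then $f(h(y),y)\le\lambda$ for some $y\in Y$.

**Theorem 2.3. PP Functions.** Let $X$ be metrizable and let $Y$ be a metrizable compact convex set. Let $f$ be a PP function which is lower semicontinuous and quasiconvex on $Y$. For every real $\lambda>\sup_X\inf_Yf$, the multifunction $\{f\le\lambda\}$ contains a Kakutani multifunction. In particular, (1) holds if $X=Y$.

**Remark 2.1.** The *indicator* of $\Omega$ is the function $f$ equal to $0$ if $y\in\Omega x$ and to $1$ otherwise. If $Y$ is connected and $\Omega$ is arbitrarily interconnected, then $f$ is arbitrarily lower interconnected. Indeed, $\{f_A<\mu\}x$ is empty for $\mu\le0$, equals $\Omega_Ax$ for $0<\mu\le1$, and equals $Y$ for $\mu>1$.

**Remark 2.2.** In finite dimension, Theorem 2.1(ii) covers the functions of Theorem 1.1 which are lower semicontinuous in $y$ (Ref. 2, Corollary 7.1). It also contains the Kakutani theorem. Given a Kakutani multifunction $\Phi$, take $f(x,y):=\operatorname{dist}(y,\Phi x)$. For $\mu<\lambda$ and $x$ near $\bar x$, we have $\{f_F<\mu\}x\subset\{f_F\le\lambda\}\bar x$, and the latter set serves as $D$.

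## 3. Tools in Finite Dimension

The first lemma is the connectedness argument of Ref. 2, Lemma 3.1, in the form that we need.

**Lemma 3.1. Local Intersection Property.** Let $f$ be lower semicontinuous on $Y$, let $f_F$ be lower interconnected, and let $\mu<\nu$. If $\{f\le\mu\}_F\bar x\neq\emptyset$, there is a neighborhood $V$ of $\bar x$ such that
$$x\in V,\quad\{f\le\mu\}_Fx\ne\emptyset\quad\Longrightarrow\quad\{f\le\nu\}_F\bar x\cap\{f\le\nu\}_Fx\ne\emptyset.$$

**Proof.** Choose $\mu'\in(\mu,\nu)$ and apply Definition 2.1 to $(\{f_F<\mu'\},\{f_F\le\nu\})$. The connected set $D$ is covered by the closed sets $\{f\le\nu\}_F\bar x$ and $\{f\le\nu\}_Fx$, and it meets both. Hence they intersect. □

The neighborhood $V$ depends on $F$, so a single use of compactness does not give a useful cover of $X$. We build the cover in generations, each of which lowers the dimension of the uncovered set.

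**Lemma 3.2. Tagged Covers.** Under the assumptions of Theorem 2.2, let a neighborhood $U(x)$ be given for each $x\in X$. There are a finite open cover $\mathcal C$ of $X$ and points $x_B\in X$, $B\in\mathcal C$, with $B\subset U(x_B)$ and with the following property. Every nonempty subfamily $\sigma\subset\mathcal C$ having a common point has at most $n+1$ members and satisfies
$$\bigcap_{B\in\sigma}\{f\le\lambda\}x_B\ne\emptyset.$$

**Proof.** Choose $\sup_X\inf_Yf<\mu_1<\dots<\mu_{n+1}=\lambda$, and put
$$L_k(F):=\bigcap_{x\in F}\{f\le\mu_k\}x.$$
We construct generations $\mathcal C_0,\dots,\mathcal C_n$. Each is a finite family of pairwise disjoint open subsets $B$ of $X$, with tags $x_B$.

A *chain* is a possibly empty family $\sigma$ with at most one member from each generation already constructed. Let $F_\sigma$ be the set of its tags, and let $N_\sigma:=\bigcap_{B\in\sigma}\overline B$, with $N_\emptyset=X$. Let $X_j$ be the compact set not covered by the generations of index less than $j$. We maintain three properties:

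(a) if $\sigma\ne\emptyset$ and $N_\sigma\ne\emptyset$, then $L_{|\sigma|}(F_\sigma)\ne\emptyset$;

(b) if $|\sigma|\le n$ and $x\in N_\sigma$, then $L_{|\sigma|+1}(F_\sigma\cup\{x\})\ne\emptyset$;

(c) $X_j$ lies in a finite union of affine subspaces of dimension at most $n-j$.

For $j=0$, these hold by the choice of $\mu_1$.

Suppose that the generations of index less than $j\le n$ have been constructed, and fix $\bar x\in X_j$. There are finitely many chains. By (b) and Lemma 3.1, there is a neighborhood $V\subset U(\bar x)$ of $\bar x$ such that, for each chain $\sigma$:

- if $\bar x\notin N_\sigma$, then $V\cap N_\sigma=\emptyset$;
- if $\bar x\in N_\sigma$ and $|\sigma|\le n-1$, then $L_{|\sigma|+2}(F_\sigma\cup\{\bar x,x\})\ne\emptyset$ for all $x\in V\cap N_\sigma$.

Take an open cube $O$ centered at $\bar x$ with $X\cap\overline O\subset V$. By avoiding finitely many side lengths, we arrange that no facet hyperplane of $O$ contains any of the subspaces in (c).

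Finitely many such cubes $O_1,\dots,O_m$ cover $X_j$. Let $\mathcal C_j$ consist of the nonempty sets
$$(X\cap O_i)\setminus\bigcup_{l<i}\overline{O_l},$$
each tagged by the center of $O_i$. Then $X_{j+1}\subset X_j\cap\bigcup_i\partial O_i$, which gives (c).

Consider a new chain $\sigma\cup\{B\}$, where $B\in\mathcal C_j$ and $N_\sigma\cap\overline B\ne\emptyset$. The first requirement on $V$ gives $x_B\in N_\sigma$. Hence (b) for $\sigma$ gives (a) for the new chain, and the second requirement on $V$ gives (b).

By (c), $X_{n+1}$ is empty, so the generations together cover $X$. A subfamily with a common point is a chain, and (a) applies to it. □

We now use the classical extension over the skeleta of a nerve; see Horvath (Ref. 9) for this technique in generalized convexity.

**Proof of Theorem 2.2.** Suppose that $f(h(y),y)>\lambda$ for all $y$. Since the levels are compact,
$$U(x):=X\setminus h(\{f\le\lambda\}x)$$
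is an open neighborhood of $x$. Let $\mathcal C$ be given by Lemma 3.2, and let $\mathcal N$ be its nerve. For each simplex $\sigma$ of $\mathcal N$, the set $L_\sigma:=\bigcap_{B\in\sigma}\{f\le\lambda\}x_B$ is nonempty.

We define a continuous $\psi:|\mathcal N|\to Y$ which maps each simplex $\sigma_0\subsetneq\dots\subsetneq\sigma_r$ of the barycentric subdivision into $L_{\sigma_0}$. For $r=0$, choose any point of $L_{\sigma_0}$. For $r\ge1$, the boundary is by induction mapped into $L_{\sigma_0}$, because $L_{\sigma_1}\subset L_{\sigma_0}$. Since $r-1\le n-|\sigma_0|$, assumption (iii) provides the extension.

Let $\kappa:X\to|\mathcal N|$ be given by a partition of unity subordinate to $\mathcal C$, and put $g:=\psi\circ\kappa$. The point $\kappa(z)$ lies in the simplex $\{B:z\in B\}$. Therefore, for each $z\in X$, there is $B\in\mathcal C$ with
$$z\in B\subset U(x_B),\qquad g(z)\in\{f\le\lambda\}x_B.$$
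It follows that $h(g(z))\ne z$ for all $z$, contrary to the Brouwer theorem. □

## 4. An Interconnected Multifunction without Fixed Points

On the Hilbert cube, the construction of Lemma 3.2 need not terminate. That this could be a real obstruction was suggested by the failure of descent for hypercoverings on the Hilbert cube (Lurie, Ref. 10, Section 6.5.4). The construction below is elementary and does not use that result.

**Closed subsets of the cube.** Let $Q$ be the product space of sequences $x=(x_0,x_1,\dots)$ in $[0,1]$, and let $S:=\{x\in Q:x_0=0\}$. For $k\ge1$, put
$$x^{[k]}:=(x_1,\dots,x_k),\qquad m_k(x):=\min\{x_1,\dots,x_k\}.$$
For $x\in S$, let $r(x)$ be the least $k\ge1$ with $x_k=0$, and let $r(x):=\infty$ if there is none.

For each $k\ge1$, fix a countable locally finite cover $\mathcal B_k$ of $(0,1]^k$ by compact subsets of diameter at most $1/k$ in the maximum norm. Define the index sets
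$$W_0:=\{(0,k):k\ge1\},\qquad W_k:=\{(k,B):B\in\mathcal B_k\},\qquad W:=\bigcup_{i\ge0}W_i.$$
To each $w\in W$, associate a closed subset $E(w)$ of $Q$ by
$$E(0,k):=\{x:m_k(x)\le x_0\le1/k\},$$
$$E(k,B):=\{x:x^{[k]}\in B,\ x_0\le\min\{1/k,m_k(x)\}\}\cup\{x\in S:r(x)<k\}.$$
These sets have four properties.

(E1) Let $x\in S$. Then $x\in E(0,k)$ if and only if $r(x)\le k$. Also, $x\in E(k,B)$ if and only if $r(x)<k$ or $x^{[k]}\in B$; the latter forces $r(x)>k$.

(E2) If $0<x_0\le1/k$, then $x$ belongs to $E(0,k)$ or to some $E(k,B)$.

(E3) The family $(E(w))_{w\in W}$ is locally finite at each point of $Q\setminus S$.

(E4) If $x\in E(w)\setminus S$ and $w\in W_i$, then $x_i>0$.

Only (E3) needs a comment. A set of the family which meets $\{x_0>c\}$, $c>0$, has $k<1/c$. If it is $E(k,B)$, then $B$ also meets the compact set $[c,1]^k$.

**The multifunction $T$.** Let $Z_i$ be the one-point compactification of the infinite discrete set $W_i$. Let $Z$ be the one-point compactification of the disjoint union of the $Z_i$, with added point $\omega$. The space $Z$ is countable, compact and metrizable. Each $Z_i$ is open and closed in $Z$, and the points of $W$ are isolated. Define $T:Q\rightrightarrows Z$ by
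$$Tx:=\overline{\{w\in W:x\in E(w)\}}.$$
For $w\in W$, we have $w\in Tx$ if and only if $x\in E(w)$.

If $x\notin S$, then $Tx$ is a nonempty finite subset of $W$, by (E2) with $k=1$ and by (E3). If $x\in S$, then (E1) shows that $Tx$ meets $W_k$ for every $k\ge1$ other than $r(x)$. Hence
$$\omega\in Tx\qquad\text{for all }x\in S.\tag{2}$$

**Lemma 4.1. Hereditary Local Intersection Property.** Let $A\subset Q$ and $C:=\bigcap_{z\in A}Tz$, with $C=Z$ if $A=\emptyset$. Every $\bar x\in Q$ has a neighborhood $V$ such that
$$x\in V,\quad C\cap Tx\ne\emptyset\quad\Longrightarrow\quad C\cap Tx\cap T\bar x\ne\emptyset.$$

**Proof.** Since the sets $E(w)$ are closed, every finite $W'\subset W$ satisfies
$$W'\cap Tx\subset T\bar x\qquad\text{for all }x\text{ near }\bar x.\tag{3}$$
If $\bar x\notin S$, then (E3) and (3) give $Tx\subset T\bar x$ near $\bar x$. If $A\not\subset S$, then $C$ is a finite subset of $W$, and we apply (3) to $C$.

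We may therefore assume that $A\cup\{\bar x\}\subset S$. By (2), the conclusion holds for every $x\in S$. It remains to consider points $x\notin S$, for which $Tx\subset W$.

*Case 1. There is an integer $k\geq 1$ with $r(z)<k$ for all $z\in A$.* If $r(\bar x)$ is finite, increase $k$ so that $r(\bar x)<k$ too. By (E1), the set $E(0,k)$ and all the sets $E(k,B)$ contain $A\cup\{\bar x\}$. By (E2), we can take $V:=\{x:x_0<1/k\}$.

If $r(\bar x)=\infty$, then $m_k(\bar x)>0=\bar x_0$. By the local finiteness of $\mathcal B_k$, we can choose $V$ so that, for $x\in V$, we have $x_0<\min\{1/k,m_k(x)\}$ and every $B\in\mathcal B_k$ containing $x^{[k]}$ also contains $\bar x^{[k]}$. Such a set $B$ exists, and $(k,B)\in C\cap Tx\cap T\bar x$.

*Case 2. For every $k\geq 1$, there is $z^k\in A$ with $r(z^k)>k$.* If $\bar x\in\overline A$, then every $E(w)$ containing $A$ contains $\bar x$. Thus $C\cap W\subset T\bar x$, and we take $V:=Q$.

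Otherwise, there are $N\ge1$ and $\eta>0$ such that
$$\|z^{[N]}-\bar x^{[N]}\|_\infty\ge2\eta\qquad\text{for all }z\in A.\tag{4}$$
Let $x\notin S$ satisfy $\|x^{[N]}-\bar x^{[N]}\|_\infty<\eta$, and let $w\in C\cap Tx$. Since $z^k\notin E(0,k)$, the set $C$ misses $W_0$. So $w=(k,B)$ for some $k\ge1$, and $B$ contains both $x^{[k]}$ and $(z^k)^{[k]}$.

The diameter of $B$ is at most $1/k$, so (4) forces $k<\max\{N,1/\eta\}$. For each such $k$, only finitely many $B$ contain $(z^k)^{[k]}$. Thus $C\cap Tx$ lies in a finite subset of $W$ which does not depend on $x$, and (3) completes the proof. □

**Passage to a convex set.** Let $P(Z)$ be the metrizable compact convex set of probability measures on $Z$, with the weak* topology. For closed $C\subset Z$, the set $P(C):=\{p\in P(Z):p(C)=1\}$ is closed and convex, and it is nonempty exactly when $C$ is. Since $p\in P(C)$ means that the support of $p$ lies in $C$, the map $C\mapsto P(C)$ preserves arbitrary intersections.

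Define a continuous map $h:P(Z)\to Q$ by
$$h(p)_i:=\max\{0,\ 2^{-i-2}-p(Z_i)\},\qquad i\ge0.$$

**Lemma 4.2.** No $p\in P(Z)$ belongs to $P(Th(p))$.

**Proof.** Put $x:=h(p)$, and suppose that $p(Tx)=1$.

If $x\notin S$, then by (E4) the measure $p$ is carried by the sets $Z_i$ with $x_i>0$. Each of these has measure less than $2^{-i-2}$. Hence $p(Z)\le1/2$, which is absurd.

If $x\in S$, put $i:=r(x)$ when $r(x)$ is finite, and $i:=0$ otherwise. In both cases $x_i=0$, so $p(Z_i)>0$. But (E1) shows that $Tx\cap Z_i=\emptyset$. □

## 5. Proof of the Main Theorem 2.1

The following embedding is standard.

**Lemma 5.1.** If $Y$ is an infinite-dimensional compact convex set, there is a continuous affine injection $e:P(Z)\to Y$.

**Proof.** Evaluation on the countably many open and closed subsets of $Z$ embeds $P(Z)$ affinely in $[0,1]^{\mathbb N}$. So it suffices to embed this cube.

The space $\bigcup_{t>0}t(Y-Y)$ is infinite dimensional. We can therefore choose inductively $a_n\ne b_n$ in $Y$ and continuous linear functionals $\ell_n$ such that $v_n:=a_n-b_n$ satisfies
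$$\ell_m(v_n)=0\quad(m<n),\qquad\ell_n(v_n)\ne0.$$
By compactness and convexity, the series $\sum_{n\ge1}2^{-n}(b_n+t_nv_n)$ converges uniformly in $t\in[0,1]^{\mathbb N}$ to a point of $Y$. It defines a continuous affine map. If $t$ and $t'$ first differ at the index $n$, then $\ell_n$ separates their images. □

**Proof of Theorem 2.1.** (i) ⇒ (ii). Apply Theorem 2.2 with $X=Y$, with the identity map, and with any real $\lambda>\sup\inf f$. Its condition (iii) holds because the levels are convex.

(ii) ⇒ (iii). By Remark 2.1, (1) applies to the indicator of $\Omega$. The right side is $0$, so the indicator vanishes somewhere on the diagonal.

(iii) ⇒ (i). Suppose that $Y$ is infinite dimensional. Take $T$ and $h$ from Section 4, and $e$ from Lemma 5.1. By the Tietze theorem, applied to each coordinate, $h\circ e^{-1}$ extends to a continuous map $H:Y\to Q$. Define
$$\Omega y:=e\big(P(TH(y))\big).$$
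The values of $\Omega$ are nonempty, closed and convex. A fixed point would have the form $e(p)$ with $p\in P(Th(p))$, which Lemma 4.2 excludes.

Let $A\subset Y$, and let $\Omega_A\bar y\neq\emptyset$. With $C:=\bigcap_{z\in H(A)}Tz$, we have
$$\Omega_Ay=e\big(P(C\cap TH(y))\big).$$
By Lemma 4.1 and the continuity of $H$, for all $y$ near $\bar y$ the set $\Omega_Ay$ is either empty or meets $\Omega_A\bar y$. Definition 2.1 is satisfied by $D:=\Omega_A\bar y$ in the first case and by $D:=\Omega_Ay$ in the second. So $\Omega$ is arbitrarily interconnected, and (iii) fails. □

## 6. PP Functions in Infinite Dimension

For a PP function, one neighborhood of $\bar x$ serves for all finite sets inside it, at the price of a small increase in level. For a nonempty finite $F\subset X$, put
$$v(F):=\inf_{y\in Y}\max_{x\in F}f(x,y).$$

**Lemma 6.1.** Let $f$ be a PP function which is lower semicontinuous on $Y$. Let $\alpha,\lambda$ be real, with $\sup_X\inf_Yf<\alpha<\lambda$. For every $\bar x\in X$ and $\varepsilon>0$, there is a neighborhood $V(\bar x,\varepsilon)$ of $\bar x$ such that
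$$v(F)<t\quad\Longrightarrow\quad v(F\cup\{\bar x\})<t+\varepsilon$$
for all nonempty finite $F\subset V(\bar x,\varepsilon)$ and all $t\in[\alpha,\lambda]$.

**Proof.** Choose $\bar y$ with $f(\bar x,\bar y)<\alpha$. Choose a finite set $M\subset[\alpha,\lambda]$ which meets $[t,t+\varepsilon/3]$ for every $t\in[\alpha,\lambda]$. For each $\mu\in M$, apply Definition 2.2 at $(\bar x,\bar y)$ to the pair $(\{f<\mu\},\{f\le\mu+\varepsilon/3\})$. Let $V(\bar x,\varepsilon)$ be the intersection of the resulting neighborhoods.

Given $F$ and $t$ with $v(F)<t$, take $\mu\in M\cap[t,t+\varepsilon/3]$ and put $\nu:=\mu+\varepsilon/3$. Take $y\in\bigcap_{x\in F}\{f<\mu\}x$. By monotonicity, the cone belonging to $\mu$ satisfies
$$\operatorname{cn}(\bar y,\{y\})\subset\{f\le\nu\}\bar x\ \cup\ \bigcap_{x\in F}\{f\le\nu\}x.$$
This connected set meets the first closed set on the right at $\bar y$, and the second at $y$. So the two sets intersect, and $v(F\cup\{\bar x\})\le\nu<t+\varepsilon$. □

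The increases in level add up as points are adjoined, and the number of points is unbounded. We control the total by assigning the increases to countably many half-spaces, each of which is used only once.

**Proof of Theorem 2.3.** Since $C(Y)$ is separable, there is a sequence $(\ell_m)$ of continuous linear functionals which is dense among all such functionals for uniform convergence on $Y$. Enumerate the sets $\{y\in Y:\ell_m(y)\le q\}$, $q\in\mathbb Q$, as $K_1,K_2,\dots$. By the Hahn–Banach theorem, every nonempty closed convex subset of $Y$ is the intersection of the $K_i$ containing it.

Fix a metric on $X$ and a number $\alpha$ as in Lemma 6.1. Put $\varepsilon_i:=2^{-i}(\lambda-\alpha)$. Choose $\rho_i(x)>0$ so that the open ball $B(x,2\rho_i(x))$ lies in $V(x,\varepsilon_i)$. Define
$$U_i:=\bigcup\big\{B(x,\rho_i(x)):\{f\le\lambda\}x\subset K_i\big\},\qquad\Phi z:=Y\cap\bigcap_{i:\,z\in U_i}K_i.$$
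The values of $\Phi$ are convex. Its graph is closed, being the complement of $\bigcup_iU_i\times(Y\setminus K_i)$. Moreover, $\Phi z\subset\{f\le\lambda\}z$, because $z\in U_i$ whenever $\{f\le\lambda\}z\subset K_i$.

It remains to prove that $\Phi z\ne\emptyset$. Let $i_1,\dots,i_m$ be distinct indices with $z\in U_{i_l}$ for all $l$. Choose $x_l$ with
$$z\in B(x_l,\rho_{i_l}(x_l)),\qquad\{f\le\lambda\}x_l\subset K_{i_l},$$
and renumber so that the radii are nonincreasing. Then $x_{l+1},\dots,x_m\in V(x_l,\varepsilon_{i_l})$ for each $l<m$.

Starting from $v(\{x_m\})<\alpha$, Lemma 6.1 gives by downward induction
$$v(\{x_l,\dots,x_m\})<\alpha+\sum_{s=l}^{m-1}\varepsilon_{i_s}<\lambda.$$
Hence $K_{i_1}\cap\dots\cap K_{i_m}\ne\emptyset$, and compactness gives $\Phi z\ne\emptyset$.

If $X=Y$, the Fan–Glicksberg theorem gives $y\in\Phi y$, so $f(y,y)\le\lambda$. Since $\lambda>\sup\inf f$ is arbitrary, (1) follows. □

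We do not know whether (1) holds for such PP functions on nonmetrizable compact convex sets.

Every PP function is arbitrarily lower interconnected, and the converse holds when $Y$ is connected and $f$ is upper semicontinuous on $X$ (Ref. 2, Theorem 6.2 and Proposition 6.2). Without upper semicontinuity, the converse fails, whatever connected cones are used.

**Corollary 6.1.** There is an arbitrarily lower interconnected function $P(Z)\times P(Z)\to\{0,1\}$, lower semicontinuous and quasiconvex in the second variable, which is not a PP function.

**Proof.** Take the indicator of the multifunction of Section 5, with $Y=P(Z)$. It violates (1), so by Theorem 2.3 it is not PP. □

## 7. Comments on the Hypotheses and a Two-Function Inequality

**Example 7.1.** The bound $n-1$ in Theorem 2.2(ii) is sharp. Let $X=Y$ be the $n$-simplex, with barycentric coordinates. Put $\Omega x:=\{y:y_{i(x)}=0\}$, where $i(x)$ is the least index with $x_i>0$. Any $n$ facets have a nonempty convex intersection. So, for the indicator $f$ of $\Omega$, the function $f_F$ is lower interconnected whenever $|F|\le n-2$. But $\Omega$ has no fixed point.

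**Example 7.2.** Lower semicontinuity, which Theorem 1.1 does not require, cannot be omitted from Theorem 2.1(ii). On $[0,1]$, put $\Omega x:=(x,1]$ for $x<1$, and $\Omega1:=[0,1)$. Every finite intersection of values is a nonempty interval, so the indicator is finitely lower interconnected. It violates (1).

**Example 7.3.** Theorem 2.2 applies to multifunctions which lack the local selections assumed in Ref. 4. Let $\Omega$ be the multifunction of Section 5 on $Y=P(Z)$. By the Hahn–Mazurkiewicz theorem, there is a continuous surjection $s:[0,1]\to Y$. The multifunction $\Omega\circ s$ is arbitrarily interconnected, so its indicator satisfies (i)–(iii) of Theorem 2.2.

Suppose that, near each point of $[0,1]$, it contained a multifunction with closed graph and nonempty values. Taking a finite union over closed subintervals gives one such multifunction $\Phi$ on all of $[0,1]$. Then $y\mapsto\Phi(s^{-1}(y))$ has compact graph. By the Hahn–Banach theorem, its pointwise closed convex hull is a Kakutani multifunction contained in $\Omega$. This is impossible, because $\Omega$ has no fixed point.

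Finally, the two-function minimax inequality of Liu (Ref. 11) has a version for interconnected functions with no restriction on dimension. For other two-function theorems based on connectedness, see Kindler (Ref. 12).

**Theorem 7.1.** Let $X$ be a convex subset of a Hausdorff topological vector space, and let $Y$ be a compact Hausdorff space. Let $f\le g$ be two functions which are lower semicontinuous on $Y$. Assume that:

(i) $f$ is quasiconcave on $X$;

(ii) $g$ is finitely lower interconnected;

(iii) for every real $\lambda$ and every nonempty finite $F\subset X$, the set $\bigcap_{x\in F}\{g\le\lambda\}x$ is empty or contractible.

Then $\inf_Y\sup_Xf\le\sup_X\inf_Yg$.

**Proof.** Otherwise, choose a real $\lambda$ with $\sup_X\inf_Yg<\lambda<\inf_Y\sup_Xf$. Finitely many open sets $\{y:f(x_j,y)>\lambda\}$ cover $Y$. Take a subordinate partition of unity $(\theta_j)$, and put $h(y):=\sum_j\theta_j(y)x_j$. By (i),
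$$g(h(y),y)\ge f(h(y),y)>\lambda\qquad\text{for all }y\in Y.$$
This contradicts Theorem 2.2, applied to the restriction of $g$ to $\operatorname{conv}\{x_j\}\times Y$. □
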